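# When Is an Infection Snapshot an Ising Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A disease spreads along the edges of a graph at rate $\beta$ and infects each vertex from outside at rate one. We ask whether the set of infected vertices can be distinguished from a sample of a pairwise Ising model. On any graph with $n$ vertices and maximum degree $d$, with $\beta d$ bounded, we construct an Ising model whose restriction to a natural well is within total variation distance $O(\beta^2d\sqrt n+n^{-1/2}\log n)$ of the snapshot at a fixed time. On regular graphs the same holds for snapshots of a fixed size, and the couplings are an explicit function of the adjacency matrix. When $\beta d$ is constant, the answer has two thresholds: the degree must exceed $\sqrt n$, and above an explicit value of $\beta d$ the snapshot may be only a metastable state of the Ising model. Unions of cliques show that both thresholds are sharp. On good expanders, the spreading model and the conditional Ising model of Khim and Loh are asymptotically equivalent after a change of temperature, so the edges-within statistic is asymptotically sufficient.

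## 1 Introduction

Binary data on a network are commonly described in one of two ways. A spreading model says how the data arose, but its likelihood is a sum over all orders of infection. An Ising model has an explicit likelihood up to normalization, with simple sufficient statistics, but it describes a system in equilibrium. With a single snapshot in hand, it is natural to ask whether the choice matters.

Khim and Loh [13] study both models in their work on permutation tests for infection graphs, which extends the graph testing problem of Milling et al. [15]. They remark that the two behave alike for small $\beta$. They also expand the spreading likelihood to first order in $\beta$, which brings out the number $W$ of edges between infected vertices. The remainder is of order $\beta^2W^2$, so if a constant fraction of a $d$-regular graph is infected, the expansion requires $\beta\ll1/(nd)$. Contagion accounts for a constant fraction of the cases only when $\beta$ reaches order $1/d$.

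We ask when the entire law of the snapshot is close to that of *some* Ising model, and which model that is. Ising models have been fitted to simulated epidemics [10], and the adequacy of pairwise models is a familiar concern in biology [17], but we know of no such theorem for contagion on a graph. Our results are as follows:

1. If $\beta d$ is bounded and $\beta^2d\sqrt n\to0$, the snapshot is asymptotically a possibly metastable state of an explicit Ising model. A spectral condition rules out metastability.
2. On good expanders, this model reduces to the conditional Ising model of [13], at an inverse temperature different from $\beta$.
3. Neither the condition on the degree nor the spectral condition can be removed, even if arbitrary couplings and fields are allowed.

The closest work in method is that of Bodineau and Dagallier [3]. They approximate a boundary-driven exclusion process by a product measure with a quadratic tilt, building on the relative entropy method of Jara and Menezes [11], and we borrow this ansatz. Their couplings are of order $1/n$ and so have bounded Frobenius norm. For our couplings, the squared Frobenius norm may grow almost as fast as $\sqrt n$, so errors must be estimated under the tilted measure itself.

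For that purpose we use conditional centering, as in Chatterjee [4], and a comparison with product measure of the kind proved by Deb and Mukherjee [6] for ferromagnets. Our couplings may have both signs, and the state we need may not be the dominant one. The degree $\sqrt n$ also appears in [6], as the threshold for universal fluctuations of the magnetization.

Section 2 defines the models, and Section 3 states the approximation theorems. Section 4 treats expanders and unions of cliques, and Section 5 lists what remains open. All proofs are in the Appendices.

## 2 Problem setup

### 2.1 Infection notation

Let $\mathcal G$ be a graph on $\{1,\dots,n\}$, $n\ge2$, with adjacency matrix $A$ and maximum degree $d\ge1$. An infection is a vector $s\in\{0,1\}^n$, and no vertex is censored. We write

$$|s|=\sum_vs_v,\qquad \mathbb I_k=\{s:|s|=k\},\qquad W(s)=\tfrac12s^\top As.$$

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. If $w$ is a finite measure, $w(\cdot\mid\mathcal A)$ is its normalized restriction to $\mathcal A$.

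### 2.2 Infection models

Put $M=\beta A$. In the *stochastic spreading model*, all vertices begin healthy, and a healthy vertex $v$ becomes infected at rate $1+(Ms)_v$. Let $\mu_t$ be the law of the state at time $t$. Let $P_k$ be the law of the state while exactly $k$ vertices are infected, which is the observation in [13].

A *pairwise model* on $\{0,1\}^n$ or on $\mathbb I_k$ is a law whose logarithm is a polynomial of degree at most two in $s$. The *conditional Ising model* of [13] is the special case

$$P^{\rm Is}_{k,\gamma}(s)\propto e^{\gamma W(s)},\qquad s\in\mathbb I_k.$$

Throughout, $b=\beta d$ is at most a constant $B$, and

$$\eta=\max\{\beta^2d,\ n^{-1}\log n\},\qquad \varepsilon=\sqrt n\,\eta .$$

For fixed $b>0$, we have $\varepsilon\to0$ exactly when $d/\sqrt n\to\infty$.

### 2.3 The approximating model

Let $x=x(t)\in\mathbb R^n$ solve the mean-field equation

$$\dot x_v=(1-x_v)a_v,\qquad a_v=1+(Mx)_v,\qquad x(0)=0.$$

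Put $X=\operatorname{diag}(x)$, $V=X(I-X)$ and $F=(I-X)M-\operatorname{diag}(a)$. The covariance of the linearized process solves

$$\dot\Sigma=F\Sigma+\Sigma F^\top+\dot X,\qquad\Sigma_0=0.$$

For $t>0$, define

$$J_t=V_t^{-1}-\Sigma_t^{-1}.\tag{1}$$

This is the mean-field inversion formula of statistical physics, applied to $\Sigma_t$. Let $K_t$ be $J_t$ with its diagonal set to zero. Let $\pi_t$ be the product measure with means $x(t)$, write $\xi=s-x(t)$, and set

$$w_t(s)=\pi_t(s)\exp\left(\tfrac12\xi^\top K_t\xi\right),\qquad \Omega_t=\{s:\|K_t\xi\|^2\le\sqrt n\}.\tag{2}$$

Thus $w_t$ is an unnormalized pairwise model, and $\Omega_t$ is a well around the mean-field profile. Whether this well dominates depends on the sub-Gaussian constant of a Bernoulli variable,

$$\kappa(p)=\frac{1-2p}{2\log((1-p)/p)},\qquad\kappa(1/2)=\frac14 .$$

We have $\kappa(p)\ge p(1-p)$, with equality only at $p=1/2$.

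## 3 Main theoretical results

The first theorem assumes nothing about the structure of the graph.

**Theorem 1.** *There are $c,C>0$, depending only on $B$ and $T$, such that if $\varepsilon\le c$ and $0<t\le T$, then*

$$\mathrm{TV}\big(\mu_t,\ w_t(\cdot\mid\Omega_t)\big)\le C\varepsilon .$$

*If $J_t\preceq(1-\alpha)\operatorname{diag}(\kappa(x_v(t)))^{-1}$ for some $\alpha>0$, then $\Omega_t$ may be replaced by $\{0,1\}^n$, with constants depending also on $\alpha$.*

Now let $\mathcal G$ be $d$-regular, and let $1=\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $A/d$. All coordinates of $x(t)$ agree. At the time $t_*$ when they equal $p$, solving the linear equation for $\Sigma$ gives $J_{t_*}=f_p(A/d)$, where

$$f_p(\theta)=\frac1{p(1-p)}-\left[\int_0^p\Big(\frac{1-p}{1-u}\Big)^2\Big(\frac{1+bp}{1+bu}\Big)^{2\theta}du\right]^{-1}.\tag{3}$$

For $b>0$, this function is increasing and nonlinear, with $f_p(0)=0$. In general, therefore, the model couples vertices that are not adjacent.

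**Theorem 2.** *Let $\mathcal G$ be regular and $p=k/n\in[\alpha,1-\alpha]$. There are $c,C>0$, depending only on $B$ and $\alpha$, such that if $\varepsilon\le c$, then*

$$\mathrm{TV}\big(P_k,\ w_{t_*}(\cdot\mid\mathbb I_k\cap\Omega_{t_*})\big)\le C\varepsilon .$$

*If $\kappa(p)f_p(\theta_2)\le1-\alpha$, the same bound holds for the pairwise model $w_{t_*}(\cdot\mid\mathbb I_k)$.*

As $b$ increases from $0$ to $\infty$, the value $f_p(1)$ increases from $0$ to $1/(p(1-p))$. For $p\ne1/2$, define $b_c(p)$ as the unique value of $b$ at which

$$\kappa(p)f_p(1)=1,$$

and put $b_c(1/2)=\infty$. For example, $b_c(0.1)\approx10.3$. If $b<b_c(p)$ is fixed and $d\gg\sqrt n$, the snapshot on *every* $d$-regular graph is asymptotically a pairwise model.

**Remark 1.** These results reach well beyond small perturbations of the uniform law. For $d\le n/2$, the standard deviation of $\beta W$ under that law is of order $\beta\sqrt{nd}$. The theorems allow it to be any $o(n^{1/4})$, subject to $b\le B$.

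## 4 Examples and lower bounds

### 4.1 Expanders

When the nontrivial eigenvalues are small, couplings along the edges suffice. Put

$$\omega=b^2\Big(\sum_{i\ge2}\theta_i^4\Big)^{1/2},\qquad \gamma(\beta)=\frac{2\beta}{p^2}\int_0^p\frac{u\,du}{(1-u)(1+bu)} .$$

**Theorem 3.** *Let $\mathcal G$ be regular and $p=k/n\in[\alpha,1-\alpha]$. Then, with $C$ depending only on $B$ and $\alpha$,*

$$\mathrm{TV}\big(P_k,\ P^{\rm Is}_{k,\gamma(\beta)}\big)\le C\big(\omega+n^{-1/2}\log n\big).$$

If $\max_{i\ge2}|\theta_i|=O(d^{-1/2})$, then $\omega=O(b^2\sqrt n/d)$, which tends to zero for $d\gg\sqrt n$. The map $\beta\mapsto\gamma(\beta)$ is strictly increasing. It differs from the identity even to first order, since

$$\lim_{\beta\to0}\frac{\gamma(\beta)}\beta=\frac2{p^2}\Big(\log\frac1{1-p}-p\Big)>1.$$

**Corollary 1.** *Let $\delta_n$ be the bound of Theorem 3 at $b=B$. For every statistical procedure there is a randomized procedure, using only $W$, whose output law is within $2\delta_n$ of the original in total variation for all $\beta\in[0,B/d]$. Moreover, for the empty-graph null and each such $\beta$, the randomized permutation test based on $W$ has power within $2\delta_n$ of the most powerful test of its level.*

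### 4.2 Unions of cliques

Put $R(u)=(1-u)(1+bu)$ and $G_j=\int_0^pR(u)^{-j}du$. With $R$ and $R'$ evaluated at $p$, define

$$\Delta(b,p)=\frac{2G_3}{R^3G_2^3}-\frac{3R'}{R^3G_2}-\frac3{R^4G_2^2}+\frac{1-2p}{p^2(1-p)^2}.$$

This quantity measures the three-body interaction within a clique. It is analytic in $p\in(0,1)$, and Taylor expansion gives $\Delta(b,p)\to b^2$ as $p\to0$. Hence its zeros are isolated for each $b>0$.

**Theorem 4.** *Fix $b>0$ and $p\in(0,1)$. Let $\mathcal G$ be a disjoint union of cliques of size $d+1$, with $d\to\infty$, $\beta=b/d$ and $k=\lfloor pn\rfloor$.*

*(a) Suppose $d=o(\sqrt n)$ and $\Delta(b,p)\neq0$. Then $\mathrm{TV}(P_k,\nu)\to1$ uniformly over pairwise models $\nu$ on $\mathbb I_k$. This remains true if $\nu$ may be conditioned on an arbitrary event.*

*(b) Suppose $d/\sqrt n\to\infty$ and $b>b_c(p)$. There is $r_0=r_0(b,p)$ such that, if there are at least $r_0$ cliques, then $\liminf_n\inf_\nu\mathrm{TV}(P_k,\nu)>0$, where $\nu$ ranges over pairwise models on $\mathbb I_k$.*

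The two failures have different causes. In (a), the log-likelihood has a visible cubic part. In (b), it is quadratic on typical infections, by Theorem 2. However, any quadratic that fits there assigns far more weight to some configurations that the epidemic almost never produces.

## 5 Discussion

Theorems 2 and 4 locate both thresholds in the worst case over regular graphs. They do not determine the distance to the pairwise family for each individual graph, and they leave out the boundary cases $d\asymp\sqrt n$, $b=b_c(p)$ and $\Delta(b,p)=0$. For irregular graphs, we have treated only snapshots at a fixed time. It would also be interesting to let $\beta d\to\infty$. The integral in (3) remains finite in that limit when $\theta<1/2$, which suggests that an Ising description may persist on good expanders.

## Appendix A. Organization

Appendix B proves Theorems 1–3 and Corollary 1, and Appendix C proves Theorem 4. The supporting lemmas are proved in Appendix D. Standard facts (E1)–(E5) are stated in Appendix E.

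The constants $c,C$ may change from line to line. They depend only on $B,T,\alpha$, or on the fixed quantities in the proof of Theorem 4. In proving the upper bounds we take $\varepsilon$ sufficiently small, which forces $n$ to be large. We often use

$$n\eta=\varepsilon\sqrt n\ge\log n,\qquad n\eta^2=\varepsilon^2.$$

## Appendix B. Proofs of the approximation theorems

### B.1 Approximate solutions

We show that $w_t$ nearly solves the forward equation of the epidemic. Call a matrix *thin* if its operator norm is at most $C$ and each row and column has norm at most $C\sqrt\eta$. The matrix $M$ is thin. Define

$$\mathcal R_t(J)=U+U^\top+J\dot XJ,\qquad U=X^{-1}M-X^{-1}\dot XJ-M(I-X)J .$$

Let $\varepsilon\le\rho\le c$. A *$\rho$-solution* is a $C^1$ family $(J_t)_{0<t\le T}$ of symmetric thin matrices with

$$|J_{vv}|\le Ct\eta,\qquad J\preceq(1-c)V^{-1},\qquad\|\dot J-\mathcal R_t(J)\|_F\le C\rho .$$

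**Lemma 1.** *The family (1) is an $\varepsilon$-solution, and satisfies $\dot J=\mathcal R_t(J)$ exactly.*

Fix any $\rho$-solution, and define $K,w,\Omega$ from it as in (2). The diagonal of $\mathcal R_t(J)$ and the difference $\mathcal R_t(J)-\mathcal R_t(K)$ both have operator norm $O(\eta)$, hence Frobenius norm $O(\varepsilon)$. Thus $K$ is also a $\rho$-solution. Put $y=K\xi$ and $z=M\xi$, and define

$$\Omega^+=\{\|y\|^2\le4\sqrt n\},\qquad\Omega^-=\{\|y\|^2\le\sqrt n/4,\ \ \|y\|_\infty\le\sqrt\varepsilon,\ \ \|z\|_\infty\le\sqrt\varepsilon\}.$$

Call a symmetric matrix $N$ *moderate* if $\|N\|\le C$ and $\|N\|_F^2+\sum_v|N_{vv}|\le Cn\eta$. The matrices $M$, $K$ and $K^2$ are moderate.

**Lemma 2.** *Let $N$ be moderate and let $\mathcal A$ be an event.*

*(a) For $u\ge0$, $\ \pi(|\xi^\top N\xi|\ge u)\le e^{Cn\eta-cu}$.*

*(b) If $N\preceq(1-c)\operatorname{diag}(\kappa(x_v))^{-1}$, then $\mathbb E_\pi[e^{\xi^\top N\xi/2};\mathcal A]\le e^{Cn\eta}\pi(\mathcal A)^c$.*

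*(c) If $\mathcal A\subseteq\Omega^+$, then $w(\mathcal A)\le e^{Cn\eta}\pi(\mathcal A)^c$.*

Part (a) and Hoeffding's inequality give $\pi(\Omega^-)\ge1-e^{-c\sqrt n}$. Parts (a) and (c) then give

$$w(\Omega^-)\ge e^{-Cn\eta},\qquad w(\Omega^+\setminus\Omega^-)\le e^{-c\sqrt n}\,w(\Omega^-).\tag{4}$$

We call terms of size $O(e^{-c\sqrt n})$ *negligible*, and functions bounded by $e^{Cn^{1/4}}$ *tame*. We always have $|y_v|+|z_v|\le Cn^{1/4}$. For $t\ge n^{-2}$ we also have $x_v^{-1}+\|\dot K\|\le Cn^2$. By (4), the set $\Omega^+\setminus\Omega^-$ contributes negligibly to the normalized integral of a tame function.

Let $\nu_t=w_t(\cdot\mid\Omega_t)$, and define the seminorm $\operatorname{dev}(g)=\inf_{h\in\mathbb R}\mathbb E_{\nu_t}|g-h|$. Let $\mathcal L^*$ be the forward generator of the epidemic, so that $\dot\mu=\mathcal L^*\mu$. The main estimate is the following.

**Lemma 3.** *For $n^{-2}\le t\le T$, the function $\Xi=(\mathcal L^*w-\dot w)/w$ is tame, and*

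$$\operatorname{dev}(\Xi)\le C\rho\,t^{-1/2},\qquad\mathbb E_{\nu_t}\langle\mathbf1,\xi\rangle^2\le Cn .$$

### B.2 Proof of Theorem 1

We prove that $\mathrm{TV}(\mu_t,\nu_t)\le C\rho$ for every $\rho$-solution. Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define the probability measure

$$\bar\nu_t=\chi(\|y\|^2/\sqrt n)\,w_t/Z_t.$$

By (4), it differs negligibly from $\nu_t$.

For $t\le t_0:=n^{-2}$, we have $w_t(0)=1+O(1/n)$, $0\in\Omega_t$ and $w_t(s)\le C(Ct)^{|s|}$. Hence $\mu_t$, $\nu_t$ and $\bar\nu_t$ are all within $C/n$ of the point mass at $0$.

For $t\ge t_0$, put $\mathcal E_t=\mathcal L^*\bar\nu_t-\partial_t\bar\nu_t$. The product rule gives

$$\mathcal E_t=(\Xi+\partial_t\log Z_t)\,\bar\nu_t+\mathcal E_t',$$

where $\mathcal E_t'$ collects the differences and the time derivative of the cutoff. Flipping one coordinate changes $\|y\|$ by at most $C\sqrt\eta$. So $\mathcal E'_t$ is a tame multiple of $w_t/Z_t$ supported on $\Omega^+\setminus\Omega^-$, and is negligible.

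Since $\mathcal E_t$ has total mass zero, $\partial_t\log Z_t=-\mathbb E_{\nu_t}\Xi$ up to a negligible term. Lemma 3 now gives $\|\mathcal E_t\|_1\le C\rho\,t^{-1/2}$. Duhamel's formula reads

$$\mu_t-\bar\nu_t=e^{(t-t_0)\mathcal L^*}(\mu_{t_0}-\bar\nu_{t_0})+\int_{t_0}^te^{(t-u)\mathcal L^*}\mathcal E_u\,du .\tag{5}$$

A Markov semigroup contracts $\ell^1$, so $\mathrm{TV}(\mu_t,\nu_t)\le C\rho$.

Under the additional hypothesis of the theorem, Lemma 2(b) applies to $K$, because $\|K-J\|\le C\eta$. It shows that $w(\Omega^c)/w(\Omega)$ is negligible. ∎

### B.3 Proof of Theorem 2

Let $\mathcal G$ be regular, and take any $\rho$-solution having $\mathbf1$ as an eigenvector at all times. Take $T=1+\log(1/\alpha)$, so that $c\le t_*\le T-1$. We prove that $P_k$ is within $C\rho$ of

$$\nu^*=w_{t_*}(\cdot\mid\mathbb I_k\cap\Omega_{t_*}).$$

In this proof, $\xi,\pi,w,K,J$ and $\Omega^\pm$ without subscripts refer to time $t_*$.

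*Step 1: the exit time.* Let $\Theta$ be the time at which the process leaves $\mathbb I_k$. The total infection rate at $s\in\mathbb I_k$ is

$$q(s)=n(1-p)(1+bp)-\xi^\top M\xi .$$

The time $\Theta$ and the snapshot have joint density $q(s)\mu_t(s)$. The process leaves $\mathbb I_k$ at most once, so any signed measure $\mathcal E$ satisfies

$$\int_0^\infty\sum_{s\in\mathbb I_k}q(s)\,|e^{u\mathcal L^*}\mathcal E|(s)\,du\le\|\mathcal E\|_1.$$

Applying this to (5) gives

$$\int_{t_0}^T\sum_{s\in\mathbb I_k}q(s)\,|\mu_t(s)-\bar\nu_t(s)|\,dt\le C\rho .\tag{6}$$

Also, $\Theta\le t$ exactly when more than $k$ vertices are infected at time $t$. Section B.2, Lemma 3 and Chebyshev's inequality therefore give

$$\mathbb P(|\Theta-t_*|>u)\le C\rho+C/(nu^2),\qquad0<u\le c.\tag{7}$$

*Step 2: nearby times.* Let $\lambda_t$ be the probability measure on $\mathbb I_k$ proportional to $q\bar\nu_t$. We claim that for $\tau=|t-t_*|\le cn^{-1/4}$,

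$$\mathrm{TV}(\lambda_t,\nu^*)\le C\min\{1,\ \eta+n\eta\tau\}.\tag{8}$$

We may assume $n\eta\tau\le c$. Since $\pi(\mathbb I_k)\ge1/(n+1)$ and $n\eta\ge\log n$, Lemma 2(a) gives

$$w(\mathbb I_k\cap\Omega^-)\ge e^{-Cn\eta}.\tag{9}$$

Thus $\nu^+=w(\cdot\mid\mathbb I_k\cap\Omega^+)$ puts negligible mass outside $\Omega^-$, and differs negligibly from $\nu^*$. By Lemma 2(a) and (c), every moderate $N$ satisfies

$$\nu^+(|\xi^\top N\xi|\ge u)\le e^{Cn\eta-cu}.\tag{10}$$

Near $t_*$ the matrix $\mathcal R_t(K_t)$ is thin, so $N=(K_t-K)/(t-t_*)$ is moderate. In particular, $y$ moves by at most $C\tau\sqrt n\le n^{1/4}/2$ between the two times. The cutoff at time $t$ therefore equals $1$ on $\Omega^-$ and $0$ outside $\Omega^+$.

On $\mathbb I_k$, the measure $\pi_t$ is constant and $\xi\perp\mathbf1$. Moreover, $K_t\mathbf1$ is entrywise within $C\eta$ of a constant vector. Hence $d\lambda_t/d\nu^+$ is proportional to the cutoff multiplied by

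$$\Big(1-\frac{\xi^\top M\xi}{n(1-p)(1+bp)}\Big)\exp\Big(\frac{t-t_*}2\,\xi^\top N\xi+O(n\eta\tau)\Big).$$

By (10), this product is within $C(\eta+n\eta\tau)$ of $1$ in $L^1(\nu^+)$. This proves (8).

*Step 3: averaging.* By (7), the event $|\Theta-t_*|>cn^{-1/4}$ has probability at most $C\rho$. Combining (6)–(8),

$$\mathrm{TV}(P_k,\nu^*)\le C\rho+C\,\mathbb E\min\{1,n\eta|\Theta-t_*|\}\le C\rho+C\int_0^1\min\{1,\varepsilon^2/u^2\}\,du\le C\rho .$$

*Step 4: removing the well.* Let $\Pi$ be the projection onto $\mathbf1^\perp$. The matrix $\Pi J\Pi$ is moderate, and on $\mathbb I_k$ we have $\xi^\top K\xi=\xi^\top\Pi J\Pi\xi+O(n\eta)$. If $\kappa(p)\Pi J\Pi\preceq(1-\alpha)I$, then Lemma 2(b) gives $w(\mathbb I_k\setminus\Omega)\le e^{-c\sqrt n}$, which is negligible compared with (9). For the family (1), this condition is the one in the theorem. ∎

### B.4 Proofs of Theorem 3 and Corollary 1

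Since $\sum_{i\ge2}\theta_i^2=n/d-1$, Cauchy–Schwarz gives $\omega\ge\beta^2d\sqrt n-b^2/\sqrt n$. It therefore suffices to prove the bound $C\rho$ with $\rho=\omega+\varepsilon$, which we may assume is small. Regarding $x=x(t)$ as a scalar, define

$$g=\frac2{x^2}\int_0^x\frac{u\,du}{(1-u)(1+bu)},\qquad J'_t=g\,\Pi M\Pi+f_x(1)\frac{\mathbf1\mathbf1^\top}n .$$

We have $\frac d{dt}(x^2g)=2x$, and $J'$ agrees with (1) on the vector $\mathbf1$. Hence

$$\mathcal R_t(J')-\dot J'=\big(\dot xg^2-2(1-x)g\big)(\Pi M\Pi)^2,$$

which has Frobenius norm $O(\omega)$.

Since $g=1+O(t)$ and $f_x(1)=b+O(t)$, the matrix $J'$ is thin with diagonal $O(t/n)$. Its norm on $\mathbf1^\perp$ is $O(\sqrt\omega)$. So $J'$ is a $\rho$-solution to which all four steps of Section B.3 apply. On $\mathbb I_k$, its quadratic form in (2) equals $g\beta W$ plus a constant, and $g\beta=\gamma(\beta)$ at time $t_*$. This proves Theorem 3.

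For the corollary, replace $s$ by a uniform element of $\mathbb I_k$ with the same value of $W$, and then apply the given procedure. The replacement preserves $P^{\rm Is}_{k,\gamma}$, so it moves $P_k$ by at most $2\delta_n$. Under the empty graph the snapshot is uniform. By the Neyman–Pearson lemma, thresholding $W$ is most powerful against $P^{\rm Is}_{k,\gamma}$, and passing to $P_k$ changes the power of any test by at most $\delta_n$. ∎

## Appendix C. Proof of Theorem 4

Write $m=d+1$, and let $N_i$ be the number of infected vertices in clique $i$. The cliques evolve independently, so

$$\log\mu_t(s)=\sum_i\ell_t(N_i),$$

where $e^{\ell_t(j)}$ is the probability that the infected part of a clique is a specified set of size $j$. Put $h=\lfloor\sqrt m\rfloor$.

**Lemma 4.** *Uniformly for $t=t_*+O(m^{-1/2})$ and $j=mp+O(\sqrt m)$, we have $\binom mje^{\ell_t(j)}\asymp m^{-1/2}$ and*

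$$\ell_t(j+3h)-3\ell_t(j+2h)+3\ell_t(j+h)-\ell_t(j)=-\frac{\Delta(b,p)+o(1)}{\sqrt m}.$$

### C.1 Part (a)

Suppose that $\mathrm{TV}(P_k,\nu)\le1-3\delta$ along a subsequence, where $\log\nu$ agrees with a quadratic polynomial $\Psi$ on the support of $\nu$. The sets where $\nu/P_k<\delta$ and where $\nu/P_k>1/\delta$ each contribute at most $\delta$ to $\sum_s\min\{P_k(s),\nu(s)\}$. Thus

$$P_k\big(|\Psi-\log P_k|\le\log(1/\delta)\big)\ge\delta .\tag{11}$$

*Passing to a fixed time.* The count $N_i$ jumps from $j$ to $j+1$ at rate $mR(j/m)+O(1)$. Gronwall's inequality therefore gives $\mathbb E(N_i(t)-mx(t))^2\le Cm$ on bounded time intervals. Define $t_n$ by $\mathbb E|s(t_n)|=k$, so that $t_n=t_*+O(m^{-1/2})$. We have

$$\operatorname{Var}|s(t)|\le Cn,\qquad\tfrac d{dt}\mathbb E|s(t)|\ge n-\mathbb E|s(t)|.$$

Hence the exit time from $\mathbb I_k$ satisfies $\Theta-t_n=O_P(n^{-1/2})$.

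Let $\varphi(t\mid s)=q(s)\mu_t(s)/P_k(s)$ be the density of $\Theta$ given the snapshot, where $q(s)\asymp n$ is the total infection rate. Given the order of infection, $\Theta$ is a sum of $k+1$ independent exponentials with rates of order $n$. So $\varphi\le C\sqrt n$, by (E3). In the other direction,

$$\mathbb P\big(\varphi(\Theta\mid s)\le u\sqrt n,\ |\Theta-t_n|\le L/\sqrt n\big)\le2Lu .$$

It follows that $\log P_k(s)=\log\mu_\Theta(s)+\frac12\log n+O_P(1)$. Put $\Phi_t=\Psi-\log\mu_t-\frac12\log n$. By (11), there is a constant $L$ such that

$$\int_{|t-t_n|\le L/\sqrt n}\ \sum_{s\in\mathbb I_k}q(s)\mu_t(s)\mathbf1\{|\Phi_t(s)|\le L\}\,dt\ge\delta/2 .$$

Since $q\asymp n$ and $n/m\ge\sqrt n$, we obtain a contradiction once we show that, uniformly over these times,

$$\mu_t\big(\mathbb I_k\cap\{|\Phi_t|\le L\}\big)\le o(1)\,\mu_t(\mathbb I_k)+e^{-cn/m}.\tag{12}$$

*Isolating the cubic terms.* Group the cliques into triples, leaving at most two over. Define a law $\Lambda$ on the infections of a triple as follows.

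1. In each clique, independently choose a uniform integer $j\in[\lfloor mp\rfloor,\lfloor mp\rfloor+h)$, and infect a uniform set of size $j$.
2. In each clique, choose uniformly three disjoint blocks of $h$ healthy vertices.
3. Toss fair bits $Y_1,Y_2,Y_3$. If $Y_l=1$, infect block $l$ of the first clique. Otherwise, infect block $l$ of the second clique when $l\le2$, and of the third clique when $l=3$.

Under $\Lambda$, each triple of counts has probability at most $h^{-3}$, and the infected sets are uniform given the counts. By Lemma 4, the law of a triple under $\mu_t$ is at least $c\Lambda$. We may thus generate $\mu_t$ by using $\Lambda$ for each triple independently with probability $c$. Except with probability $e^{-cn/m}$, a constant fraction of the triples use $\Lambda$.

Condition on everything except the bits of these triples. Then $|s|$ is fixed and $s$ is affine in the bits. By Lemma 4,

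$$\Phi_t=\sum_i\delta_iY_{i1}Y_{i2}Y_{i3}+(\text{terms of degree at most two}),\qquad|\delta_i|\ge c/\sqrt m .$$

We now decouple as in [5]. Take an independent copy $Y'$, and apply Cauchy–Schwarz once to each of the vectors $(Y_{i1})_i$, $(Y_{i2})_i$ and $(Y_{i3})_i$. The alternating sum of the eight resulting values of $\Phi_t$ eliminates every term of degree at most two. Therefore

$$\mathbb P(|\Phi_t|\le L)^8\le\mathbb P\Big(\Big|\sum_i\delta_i\prod_{l=1}^3(Y_{il}-Y'_{il})\Big|\le8L\Big).$$

The products are independent and symmetric, and are nonzero with probability $1/8$. By (E4), the right side is at most $CLm/\sqrt n+e^{-cn/m}=o(1)$. This proves (12). ∎

### C.2 Part (b)

Suppose that $\mathrm{TV}(P_k,\nu)\to0$ along a subsequence of pairwise models. By Theorem 2, $\mathrm{TV}(\nu^*,\nu)\to0$. Here $K_{uv}=f_n/m$ for distinct vertices of the same clique, and $K_{uv}=0$ otherwise, where

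$$f_n=f_{k/n}(1)-f_{k/n}(-1/d)\longrightarrow f:=f_p(1).$$

On $\mathbb I_k$, the norm $\|\xi\|$ is constant, and

$$\|K\xi\|^2=\frac{f_n^2}{m^2}\Big((m-2)\sum_i(N_i-mk/n)^2+\|\xi\|^2\Big).\tag{13}$$

Condition on the configuration outside the first $r_0$ cliques. Since $\nu^*(\Omega^-)\to1$, we can choose this configuration so that it extends to a point of $\mathbb I_k\cap\Omega^-$ and the conditional laws satisfy $\mathrm{TV}(\lambda^*,\lambda)\to0$.

The average $\bar N$ of the first $r_0$ counts is now fixed, and $\bar N/m\to p$ by (13). Put $U=(N_i-\bar N)_{i\le r_0}/\sqrt m$. Again by (13), the well becomes a ball in $U$ whose squared radius is of order $\sqrt n=o(m)$. On this ball,

$$\lambda^*(s)=Z^{-1}e^{f_n\|U\|^2/2}.$$

Since $f<1/(p(1-p))$, Stirling's formula shows that $U$ converges to a nondegenerate Gaussian on the hyperplane $\sum_iU_i=0$. It also gives $\log Z=r_0m\mathsf H(p)+o(m)$, where $\mathsf H$ is the binary entropy.

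On its whole support, write $\lambda(s)=Z^{-1}e^{f_n\|U\|^2/2+D(s)}$, where $D$ is quadratic. Then $D\to0$ in $\lambda^*$-probability. Let $\bar D(U)$ be the uniform average of $D$ given the counts, which is a polynomial of degree at most two in $U$.

By (E5) and the Paley–Zygmund inequality, $|D|\ge|\bar D|/2$ with conditional probability at least $c$. Hence $\bar D(U)\to0$ in probability. A nonzero polynomial cannot vanish almost surely under the Gaussian limit, so all coefficients of $\bar D$ on the hyperplane tend to zero. In particular, $\bar D=o(m)$ for *all* feasible counts.

Take counts with $N_i/m\to u_i$, where $\sum_iu_i=r_0p$. Jensen's inequality and Stirling's formula give

$$\frac1m\log\lambda(N_1,\dots,N_{r_0})\ge\sum_{i\le r_0}\Big(\frac f2(u_i-p)^2-\mathrm{KL}(u_i\,\|\,p)\Big)-o(1).$$

Choose $u_1=1-p$ and $u_i=p-(1-2p)/(r_0-1)$ for $i\ge2$. The first summand is

$$\tfrac12(1-2p)^2\big(f-1/\kappa(p)\big),$$

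which is positive because $b>b_c(p)$. The others total $O(1/r_0)$. For large $r_0$, we have found an event of probability greater than one, a contradiction. ∎

## Appendix D. Proofs of supporting lemmas

### D.1 Proof of Lemma 1

Since $1\le a_v\le1+B$, we have $x_v\asymp t$, $1-x_v\ge c$ and $\dot x_v\asymp1$. The propagator of $F$ and its inverse have bounded norm, so $ctI\preceq\Sigma\preceq CtI$. The same bounds hold for $V$. Hence $J\preceq(1-c)V^{-1}$.

Using $\dot V=\dot X-2\operatorname{diag}(a)V$, we find that $\Gamma=\Sigma-V$ satisfies

$$\dot\Gamma=(I-X)M\Sigma+\Sigma M(I-X)-\operatorname{diag}(a)\Gamma-\Gamma\operatorname{diag}(a).$$

Gronwall's inequality gives $\|\Gamma\|\le Ct^2$. Each row satisfies $\|\dot\Gamma_v\|\le Ct\sqrt\eta+C\|\Gamma_v\|$, so $\|\Gamma_v\|\le Ct^2\sqrt\eta$. Since $M_{vv}=0$, we have $(M\Sigma)_{vv}=(M\Gamma)_{vv}=O(t^2\eta)$, so $|\Gamma_{vv}|\le Ct^3\eta$. The identities

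$$J=V^{-1}\Gamma\Sigma^{-1}=V^{-1}\Gamma V^{-1}-V^{-1}\Gamma\Sigma^{-1}\Gamma V^{-1}$$

show that $J$ is thin and that $|J_{vv}|\le Ct\eta$. Finally,

$$\dot J=-V^{-1}\dot VV^{-1}+\Sigma^{-1}F+F^\top\Sigma^{-1}+\Sigma^{-1}\dot X\Sigma^{-1}.$$

Substituting $\Sigma^{-1}=V^{-1}-J$, the terms containing neither $M$ nor $J$ cancel, and the rest equal $\mathcal R_t(J)$. ∎

### D.2 Proof of Lemma 2

Part (a) follows from (E2). For the other parts, let $\delta$ be a small constant. Take $D=\operatorname{diag}(\kappa(x_v))$ in (b), and take $N=K$ and $D=(1+\delta)V$ in (c). In both cases $D\preceq I$ and $N\preceq(1-5\delta)D^{-1}$.

Split $N=N_1+N_2$ spectrally, where $N_2$ contains the eigenvalues of modulus at most a constant $\delta'\le\delta$. The range $E$ of $N_1$ has dimension at most $\|N\|_F^2/\delta'^2\le Cn\eta$. Since $N_1\preceq(1-4\delta)D^{-1}$,

$$\xi^\top N_1\xi\le(1-4\delta)Y^2,\qquad Y=\sup\{\langle\theta,\xi\rangle:\theta\in E,\ \theta^\top D\theta\le1\}.$$

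In case (b), each such $\theta$ satisfies $\mathbb E_\pi e^{u\langle\theta,\xi\rangle}\le e^{u^2/2}$, by (E1). A net of size $C^{\dim E}$ and Chernoff's bound give

$$\pi(Y\ge u)\le e^{Cn\eta-(1-\delta)u^2/2}.\tag{14}$$

Hence $\mathbb E_\pi e^{(1+2\delta)\xi^\top N_1\xi/2}\le e^{Cn\eta}$.

The mean of $\xi^\top N_2\xi$ is $\operatorname{tr}(NV)-\operatorname{tr}(N_1V)=O(n\eta)$. If $\delta'$ is small enough in terms of $\delta$, then (E2) and Hölder's inequality give

$$\mathbb E_\pi e^{(1+\delta)\xi^\top N\xi/2}\le e^{Cn\eta}.$$

A second application of Hölder's inequality proves (b).

For (c), note that $\kappa(x)\to0$ as $x\to0$, so (b) applies to $K$ when $t$ is below a small constant. We may therefore assume $V\succeq cI$. Each $\theta$ above then has the form $K\theta'$ with $\|\theta'\|\le C$. This gives $\|\theta\|_\infty\le C\sqrt\eta$, and also $Y\le C\|K\xi\|\le Cn^{1/4}$ on $\Omega^+$.

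For $0\le u\le Cn^{1/4}$, we have $\|u\theta\|_\infty\le C\sqrt\varepsilon$. Taylor expansion of the cumulant generating function then gives $\mathbb E_\pi e^{u\langle\theta,\xi\rangle}\le e^{u^2/2}$. So (14) holds throughout the range attained on $\Omega^+$, and the preceding argument applies with the expectations restricted to $\Omega^+$. ∎

### D.3 Proof of Lemma 3

Here $\mathbb E$ denotes expectation under $\nu_t$. Let $\partial_ug$ be the value of $g$ at $s_u=1$ minus its value at $s_u=0$. For a vector $g$, let $\partial g$ be the matrix $(\partial_ug_v)$.

An edge or square of the hypercube that meets both $\Omega$ and its complement lies in $\Omega^+\setminus\Omega^-$. By (4), identities for tame functions obtained by summing $w$ over one or two coordinates therefore hold under $\nu_t$, up to negligible terms. For the same reason, we may use inequalities that hold only on $\Omega^-$. We omit negligible terms below.

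Under the normalized measure $w$, the conditional mean of $s_v$ given the other coordinates is

$$\sigma_v=\frac{x_ve^{y_v}}{1-x_v+x_ve^{y_v}}=x_v+V_{vv}y_v+r_v,\qquad|r_v|\le Cy_v^2,\quad|\sigma_v-x_v|\le|y_v| .$$

Put $\zeta=s-\sigma$. Then $\xi=\zeta+VK\xi+r$, so

$$\xi=Q(\zeta+r),\qquad Q=(I-VK)^{-1}.\tag{15}$$

We have $\|Q\|\le C$, because $K\preceq(1-c)V^{-1}$ and $V$ has bounded condition number.

The next bound is a lattice version of the variance formula for point process innovations [1].

**Lemma 5.** *If each $g_v$ is tame and does not depend on $s_v$, then, up to a negligible term,*

$$\mathbb E\langle\zeta,g\rangle^2\le Ct\,\mathbb E\big(\|g\|^2+\|\partial g\|_F^2\big).$$

*Proof.* The diagonal terms equal $\mathbb E\,\sigma_v(1-\sigma_v)g_v^2\le Ct\,\mathbb Eg_v^2$. For the others, put $h_v=g_v\sigma_v/x_v$, so that

$$\zeta_vg_v=\big(s_v(1-x_v)e^{-y_v}-(1-s_v)x_v\big)h_v .$$

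On $\Omega^-$ we have $|h_v|\le C|g_v|$ and $|\partial_uh_v|\le C|\partial_ug_v|+C|K_{uv}g_v|$. Put $N_{uv}=e^{-K_{uv}}-1$. For $u\ne v$, summing over the four values of $(s_u,s_v)$ gives

$$\mathbb E\,\zeta_ug_u\zeta_vg_v=\mathbb E\,x_u(1-s_u)\,x_v(1-s_v)\Big[\partial_vh_u\,\partial_uh_v+N_{uv}(h_u+\partial_vh_u)(h_v+\partial_uh_v)\Big].$$

The matrix $N+K$ has absolute row sums $O(\eta)$, so $N$ is thin. Sum over $u\ne v$, using the operator norm of $N$ for the terms $N_{uv}h_uh_v$ and Cauchy–Schwarz for the rest. The total is at most $Ct^2\,\mathbb E(\|h\|^2+\|\partial h\|_F^2)$. ∎

**Lemma 6.** *For deterministic vectors $h$ and matrices $N$:*

*(a) $\mathbb E(\|y\|_4^4+\|z\|_4^4)\le C\varepsilon^2$.*

*(b) $\mathbb E\langle h,\xi\rangle^2\le C\|h\|^2$, and hence $\mathbb E\|N\xi\|^2\le C\|N\|_F^2$.*

*(c) $\operatorname{dev}(\xi^\top N\xi)\le C\|N\|_F$.*

*(d) If $\|h\|_\infty\le1$ and $y'\in\{y,z\}$, then $\operatorname{dev}(\sum_vh_vy_v^2y'_v)\le C\varepsilon$.*

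*Proof.* Write $y'=L\xi$ with $L\in\{K,M\}$, and take powers of vectors coordinatewise.

(a) Let $\mathsf m$ be the expectation to be bounded. By (15),

$$\|y'\|_4^4=\langle y'^3,LQ\zeta\rangle+\langle y'^3,LQr\rangle.$$

For the first term, use $\mathbb E\,\zeta_ug=\mathbb E\,\sigma_u(1-\sigma_u)\partial_ug$ together with

$$|\partial_u(y_v'^3)|\le C|L_{vu}|(y_v'^2+\eta),\qquad\sum_u|(LQ)_{vu}L_{vu}|\le C\eta .$$

Its mean is at most $C\eta(\mathbb E\|y'\|^2+n\eta)\le C\varepsilon\sqrt{\mathsf m}+C\varepsilon^2$. On $\Omega^-$, the second term is at most $C\sqrt\varepsilon\,\|y'\|_4^2\|y\|_4^2$. Thus

$$\mathsf m\le C\varepsilon\sqrt{\mathsf m}+C\varepsilon^2+C\sqrt\varepsilon\,\mathsf m,$$

which proves (a). In particular, $\mathbb E\|r\|^2\le C\varepsilon^2$.

(b) By scaling, assume $\|h\|=1$. Write $\langle h,\xi\rangle=\langle\zeta+r,Q^\top h\rangle$, and apply Lemma 5 and (a).

(c) Assume $\|N\|_F=1$, and write $\xi^\top N\xi=\langle\zeta+r,N'\xi\rangle$ with $N'=Q^\top N$. Parts (a) and (b) bound the term containing $r$. Lemma 5 and (b) bound the contribution of the off-diagonal part of $N'$. For the diagonal, use

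$$\zeta_u\xi_u=V_{uu}+(1-2x_u)\xi_u-(\sigma_u-x_u)\zeta_u-(\sigma_u-x_u)^2 .$$

After multiplying by $N'_{uu}$ and summing, the first term is constant. The other three are bounded by (b), Lemma 5 and (a), respectively.

(d) Put $\psi_v=h_vy_vy'_v$ and $H=KQ$. The matrix $H$ is symmetric and thin. By (15), the sum in question equals $\langle\zeta+r,H\psi\rangle$. Part (a) gives $\mathbb E\|\psi\|^2\le C\varepsilon^2$, so the term containing $r$ has mean absolute value $O(\varepsilon^2)$. Also,

$$|\partial_u\psi_v|\le C(|K_{uv}|+|M_{uv}|)(|y_v|+|z_v|+\sqrt\eta),\tag{16}$$

so $\mathbb E\|\partial\psi\|_F^2\le C\varepsilon^2$ by (b).

Let $g_u$ be the polynomial $(H\psi)_u$ with $\xi_u$ replaced by $0$. Then

$$(H\psi)_u=g_u+\xi_u(N\xi)_u-\tau_u\xi_u^2,$$

where the matrix $N$ and vector $\tau$ are defined by

$$(N\xi)_u=\sum_vH_{uv}h_v(K_{vu}y'_v+L_{vu}y_v),\qquad\tau_u=\sum_vH_{uv}h_vK_{vu}L_{vu}.$$

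An entrywise product of thin matrices has absolute row and column sums $O(\eta)$, and hence operator norm $O(\eta)$. Therefore

$$\|N\|\le C\eta,\qquad\|N\|_F\le C\varepsilon,\qquad\|N\xi\|\le C\eta(\|y\|+\|z\|),\qquad|\tau_u|\le C\eta^{3/2}.$$

For $j\ne u$, we have $\partial_jg_u=(H\partial_j\psi)_u-\xi_uN_{uj}$. It follows that $\mathbb E(\|g\|^2+\|\partial g\|_F^2)\le C\varepsilon^2$, and Lemma 5 gives $\mathbb E|\langle\zeta,g\rangle|\le C\varepsilon$.

It remains to treat $\sum_u\zeta_u\xi_u((N\xi)_u-\tau_u\xi_u)$. Replacing $\zeta_u$ by $\xi_u$ changes this sum by at most $\|y\|(\|N\xi\|+\|\tau\|)$, whose mean is $O(\varepsilon^2)$. Now use $\xi_u^2=V_{uu}+(1-2x_u)\xi_u$. The sum becomes a constant, plus a linear form of norm $O(\varepsilon)$, plus a quadratic form of Frobenius norm $O(\varepsilon)$. Parts (b) and (c) complete the proof. ∎

*Proof of Lemma 3.* The bound on $\langle\mathbf1,\xi\rangle$ is Lemma 6(b). Since $M$ and $K$ have zero diagonal,

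$$\frac{\mathcal L^*w}w=\sum_v(a_v+z_v)\Big(s_v\frac{1-x_v}{x_v}e^{-y_v}-(1-s_v)\Big),$$

$$\frac{\dot w}w=\sum_v\frac{a_v\xi_v}{x_v}+\frac12\xi^\top\dot K\xi-\langle\dot x,y\rangle .$$

Both are tame. Put

$$\phi_v=\dot x_v(e^{-y_v}-1+y_v)+(1-x_v)z_v(e^{-y_v}-1),$$

which does not depend on $s_v$. Subtracting the two expressions gives the exact identity

$$\Xi=\langle z,X^{-1}\xi\rangle-\langle y,X^{-1}\dot X\xi\rangle-\tfrac12\xi^\top\dot K\xi+\sum_v\frac{\sigma_v}{x_v}\phi_v+\langle\zeta,X^{-1}\phi\rangle .\tag{17}$$

On $\Omega^-$, we have $|\phi_v|\le C(y_v^2+z_v^2)$, and $\phi$ satisfies (16). By Lemmas 5 and 6, the last term of (17) has second moment at most $C\varepsilon^2/t$. Also on $\Omega^-$,

$$\frac{\sigma_v}{x_v}\phi_v=\tfrac12\dot x_vy_v^2-(1-x_v)y_vz_v+h_vy_v^3+h_v'y_v^2z_v+O(y_v^4+z_v^4),$$

with bounded deterministic coefficients $h_v,h'_v$. By Lemma 6(d) and (a), the cubic terms and the remainder contribute $O(\varepsilon)$ to $\operatorname{dev}(\Xi)$.

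The remaining quadratic terms of (17) add up to $\frac12\xi^\top(\mathcal R_t(K)-\dot K)\xi$. By Lemma 6(c), they contribute $O(\rho)$. ∎

### D.4 Proof of Lemma 4

Put $q_i=(m-i)(1+\beta i)$. Then $q_j\binom mje^{\ell_t(j)}$ is the density at $t$ of a sum of independent exponentials with rates $q_0,\dots,q_j$. The cumulants of this sum are $\mathsf k_l=(l-1)!\sum_{i\le j}q_i^{-l}$.

Write $j=\lfloor mp\rfloor+u\sqrt m$. For bounded $u$, there is a bounded quantity $c_{m,t}$, independent of $u$, such that

$$\sqrt m(\mathsf k_1-t)=c_{m,t}+\frac uR-\frac{R'u^2}{2R^2\sqrt m}+O(m^{-1}),$$

$$m\mathsf k_2=G_2+\frac u{R^2\sqrt m}+O(m^{-1}),\qquad m^2\mathsf k_3=2G_3+O(m^{-1/2}).$$

Substituting into (E3) proves the first assertion. It also shows that $\log\binom mj+\ell_t(j)$ equals a quadratic polynomial in $u$ plus

$$\frac{u^3}{6\sqrt m}\Big(\frac{3R'}{R^3G_2}+\frac3{R^4G_2^2}-\frac{2G_3}{R^3G_2^3}\Big)+O(m^{-1}).$$

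By Stirling's formula, $\log\binom mj$ has an expansion of the same form, with $(1-2p)/(p^2(1-p)^2)$ in the parentheses. The cubic term of $\ell_t$ is therefore $-\Delta u^3/(6\sqrt m)$. Taking third differences proves the second assertion. ∎

## Appendix E. Auxiliary lemmas

**(E1) Kearns–Saul inequality [12, 2].** If $s$ is Bernoulli with mean $p$, then $\mathbb Ee^{u(s-p)}\le e^{\kappa(p)u^2/2}$ for all real $u$.

**(E2) Hanson–Wright inequality [16].** Let the $\xi_v$ be independent, centered and bounded by $1$, and put $Y=\xi^\top N\xi-\mathbb E\,\xi^\top N\xi$. Then

$$\mathbb P(|Y|\ge u)\le2\exp\big(-c\min\{u^2/\|N\|_F^2,\ u/\|N\|\}\big).$$

Consequently, $\mathbb Ee^{|Y|}\le Ce^{C\|N\|_F^2}$ whenever $\|N\|$ is below a small absolute constant.

**(E3) Edgeworth expansion.** Consider a sum of $j\asymp m$ independent exponentials whose rates are all of order $m$. Let $\mathsf k_l$ be its cumulants, and put $u=(t-\mathsf k_1)/\sqrt{\mathsf k_2}$. Uniformly in $t$, its density is

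$$\frac1{\sqrt{2\pi\mathsf k_2}}\Big[e^{-u^2/2}\Big(1+\frac{\mathsf k_3}{6\mathsf k_2^{3/2}}(u^3-3u)\Big)+O(m^{-1})\Big].$$

The Fourier inversion proof in [8, Chapter XVI] applies, because the standardized characteristic function at $\theta$ is bounded in modulus by $(1+c\theta^2/m)^{-cm}$.

**(E4) Littlewood–Offord inequality [7].** Suppose $|\delta_i|\ge\delta$ for $1\le i\le j$. With independent uniform signs, $\sum_i\pm\delta_i$ lies in a given interval of length $L$ with probability at most $C(1+L/\delta)/\sqrt j$.

**(E5) Hypercontractivity on slices [14, 9].** Under the uniform law on $\{s\in\{0,1\}^m:|s|=j\}$, with $j/m$ bounded away from $0$ and $1$, every polynomial $D$ of degree at most two satisfies $\|D\|_{L^4}\le C\|D\|_{L^2}$. By Minkowski's inequality, the same holds on a product of $r_0$ such slices, with constant $C^{r_0}$.
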